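# Learning the Dynamics of Interacting Systems from Two Visits per Individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an unknown controlled differential equation (CDE) linking a feature path to a target path can be learned from a population in which each individual is measured, with noise, at a fixed number of random times. Existing guarantees contain a sampling bias that does not vanish as the population grows. We determine exactly when this bias can be removed, with no model for the law of the feature paths and no knowledge of the noise laws. Suppose that the features are measured at $k$ visits and a $p$-dimensional target at the last $m$ of them. Then the solution map is uniformly learnable if and only if $k\ge2$ and either $p=1$ or $m\ge2$. In particular, a scalar system can be learned although no target is ever measured twice. In every learnable design but the smallest, the minimax squared error is of order $(\log\log n/\log n)^{2\beta}$ for $\beta$-Hölder vector fields, and is $n^{-\Theta(1/\log\log n)}$ for analytic ones. In contrast, no fixed number of visits identifies all linear models on the signature.

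## 1. Introduction

Many longitudinal studies follow a target $y_t\in\mathbb R^p$ that responds to time-varying features $x_t\in\mathbb R^d$. A general model for this response is

$$y_t=y_0+\int_0^t F(y_s,x_s)\,dx_s,\qquad t\in[0,1],\tag{1}$$

where $F$ takes values in $\mathbb R^{p\times d}$. When time is a coordinate of $x$, this covers both the ordinary differential equation $dy_t=G(y_t,x_t)dt$ and the autonomous CDE $dy_t=F(y_t)dx_t$. The object to be learned is the solution map $\Psi_F$, which sends a feature path to the whole target path.

Bleistein et al. (2023) posed this problem for sparse and noisy data. Their leading example is fetal lactic acidosis. It can be measured only once, at birth, but one would like to infer it throughout pregnancy.

**Sparse data.** Bleistein et al. regress the target on the signature of the interpolated features. Their oracle inequality contains a term, driven by the sampling mesh and the feature noise, that does not decrease with the number $n$ of individuals. They remark that correcting the noise would require knowing its variance.

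For a single individual such a floor is real, since a few samples of $x$ do not determine $y$ even when $F$ is known (Gusev et al., 2026). The dynamics, however, are shared by the population. The question is whether many poorly observed individuals reveal as much about them as continuous, noiseless observation would.

**Model.** Each individual has $k$ visits at random times. The features are measured at every visit, and the target at the last $m$ visits. Both $k$ and $m$ stay fixed as $n$ grows. The feature paths are Lipschitz, with an otherwise arbitrary law. As in the simulations of Bleistein et al., the learned map is tested on a new, fully observed feature path.

**Contributions.** Our main result, Theorem 3.5, classifies all such designs. For $\beta$-Hölder vector fields, the minimax squared error behaves as follows.

| Design | $p=1$ | $p\ge2$ |
|---|---|---|
| $k=1$ | bounded away from $0$ | bounded away from $0$ |
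| $k=2,\ m=1$ | $O(1/\log n)$ | bounded away from $0$ |
| $k\ge3,\ m=1$ | $\asymp(\log\log n/\log n)^{2\beta}$ | bounded away from $0$ |
| $k\ge m\ge2$ | $\asymp(\log\log n/\log n)^{2\beta}$ | $\asymp(\log\log n/\log n)^{2\beta}$ |

The upper bounds follow from an oracle inequality with no discretization or noise floor. It needs neither analyticity of $F$ nor any excitation condition on the features. Outside the design $(k,m)=(2,1)$, it gives polynomial rates for polynomial vector fields and for noiseless measurements. We also show that the floor cannot be removed within the linear model on signatures. The estimator must use the fact that the target is the state of the system.

**Related works.** Statistical guarantees for signature regression are given by Fermanian (2022), Horvath et al. (2026), and Bayer and Kellermann (2026). Bleistein and Guilloux (2024) prove sampling-dependent bounds for Neural CDEs (Kidger et al., 2020). For a known nondegenerate CDE, Gusev et al. (2026) show that $k$ samples of one planar Lipschitz driver leave an ambiguity of order $1/k$. We know of no earlier consistency result for (1) with a bounded number of visits and an unrestricted feature law.

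The closest positive results concern functional *linear* regression, where pooling individuals removes the bias of sparse designs (Yao et al., 2005; Yan and Yao, 2026). We borrow this idea. A linear model involves only two time points at once, whereas a solution map involves iterated integrals of all orders. Zhou and Müller (2023) learn dynamics from sparse longitudinal data without a latent driving path.

A single target measurement is a snapshot. For systems without input, rotations can be invisible in snapshots (Weinreb et al., 2018; see also Nguyen and Malysheva, 2026), while gradient dynamics can be recovered (Lavenant et al., 2024). Our integration by parts is a controlled version of the one in action matching (Neklyudov et al., 2023). Filtering and instrumental variables are classical in continuous-time system identification (Young, 1981).

We remove the noise using an identity of Kotlarski (1967); see also Li and Vuong (1998). The scale $\log n/\log\log n$ is familiar from compactly supported deconvolution (Meister, 2007). Our lower bounds combine moment matching, as in Wu and Yang (2020), with additive secret sharing and the Strang–Fix property of B-splines.

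**Overview.** Section 2 gives the model and the estimator, and Section 3 states the guarantees. The proofs are in the supplementary material.

## 2. Model and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $x_{st}=x_t-x_s$ for increments.

### 2.1. A CDE Model with an Unknown Feature Law

**Assumption 1.** The feature paths are i.i.d. with unknown law $P$. They take values in $[-1,1]^d$, each coordinate is $1$-Lipschitz, and $x^{(1)}_t=t$.

**Assumption 2.** The target paths solve (1) with $y_0=0$, for a Lipschitz field $F$ whose entries are bounded by $L>0$.

The path $z_t=(y_t,x_t)$ then stays in $K=[-dL,dL]^p\times[-1,1]^d$. All fields are defined on $K$, and are extended by projection onto $K$ when we solve (1). We consider two classes.

- For $\beta\ge1$, the class $\mathcal F_\beta$ contains the fields whose entries have all derivatives of order at most $r=\lceil\beta\rceil-1$ bounded by $L$, those of order $r$ being $(\beta-r)$-Hölder with constant $L$.
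- The class $\mathcal F_{\rm an}$ contains the fields whose entries extend holomorphically to the complex $1$-neighbourhood of $K$, with modulus at most $L$.

Fix $1\le m\le k$. For each individual, independently, we observe visit times $\mathbf t=(t_1,\dots,t_k)$ and

$$X_j=x_{t_j}+\xi_j\quad(1\le j\le k),\qquad Y_j=y_{t_j}+\varepsilon_j\quad(k-m<j\le k).$$

**Assumption 3.** The vector $\mathbf t$ is independent of $x$. It has an unknown density, bounded below by $\pi_0\in(0,k!]$, on $\Delta_k=\{0\le s_1\le\dots\le s_k\le1\}$.

**Assumption 4.** The noises are centered, mutually independent, and independent of $(x,\mathbf t)$. The $\xi_j$ share an unknown law, and so do the $\varepsilon_j$. Both $\mathbb Ee^{|\xi_j|^2/v_0}$ and $\mathbb Ee^{|\varepsilon_j|^2/v_0}$ are at most $2$.

Bleistein et al. also include a baseline visit at time $0$. Adding one changes none of our results: the estimator ignores it, and all paths in our lower bounds start at the origin.

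### 2.2. Linearizing the Problem with a Causal Filter

For a field $f$, let $v^f_t=f(z_t)\dot x_t$. The solution map is nonlinear in $f$, but the residual $v^{F-f}_t=\dot y_t-f(z_t)\dot x_t$ is affine in $f$. Since $\dot x$ may oscillate arbitrarily fast, we measure this residual through a filter.

For $H\in(0,1)$, let $\ell=\log(1/H)$. For $\tau\ge0$, define

$$\kappa_h(\tau)=\frac{e^{-\tau/h}}h,\qquad \kappa(\tau)=\frac1\ell\int_{H^2}^{H}\kappa_h(\tau)\,\frac{dh}h,$$

and set both to zero for $\tau<0$. Derivatives of $\kappa$ are always taken on $[0,\infty)$.

**Definition 2.1.** For bounded vector-valued functions $a,b$ on $[0,1]$, extended by zero to $\mathbb R$, let

$$\langle a,b\rangle=\int a_t\cdot(\kappa*b)_t\,dt,\qquad [a,b]=\frac12\iint_{s<t}\kappa''(t-s)\Big(\int_s^ta\Big)\cdot\Big(\int_s^tb\Big)\,ds\,dt .$$

We put $B(a,b)=[a,b]$ if $m\ge2$, and $B(a,b)=\langle a,b\rangle$ if $m=1$.

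The second form is the symmetric part of the first. The filter looks only at the past, so no measurement is needed after the last visit. Mixing many time scales makes the two forms nearly equal, which is what allows a design with two visits and one target measurement.

### 2.3. The Learning Problem

Let $\mathcal P_q$ be the set of polynomial fields of degree at most $q$ whose supremum norm and Lipschitz constant on $K$ are at most $L'$. If $m=1$, we also require each column to be a gradient in $y$. This is no restriction when $p=1$. The set $\mathcal P_q$ is compact, convex and symmetric.

For $\mathbf s\in\Delta_k$, the vector

$$w_{\mathbf s}=(x_{s_1},\dots,x_{s_k},y_{s_{k-m+1}},\dots,y_{s_k})$$

lies in $Q=[-1,1]^{kd}\times[-dL,dL]^{mp}$. Its moments can be estimated by pooling the individuals whose visits are close to $\mathbf s$. From these moments we build a criterion $\Gamma(f,\psi)$ that approximates $\mathbb EB(v^{F-f},v^\psi)$, for $f\in\mathcal P_q$ and $\psi\in2\mathcal P_q$. Assume $k\ge2$.

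**Single target measurement.** Define the polynomials

$$V(y,x)=\int_0^1\psi(\alpha y,x)^\top y\,d\alpha\in\mathbb R^d,\qquad M=\partial_xV+\psi^\top f\in\mathbb R^{d\times d}.$$

Then $\partial_yV=\psi^\top$, and the chain rule gives

$$\psi(z_t)^\top v_t^{F-f}=\frac d{dt}V(z_t)-M(z_t)\dot x_t.\tag{2}$$

The velocity of the target now appears only in a total derivative, which we can move onto the filtered features. With $\delta=H^3$, let

$$g_t=\int_0^t\kappa(t-s)\,dx_s,\qquad \tilde g_t=\int_0^t\kappa'(t-s)\,dx_s,\qquad u_t=\frac{x_t-x_{(t-\delta)_+}}\delta .$$

We set

$$\Gamma(f,\psi)=\mathbb E[g_1^\top V(z_1)]-\int_0^1\mathbb E\big[(\kappa(0)u_t+\tilde g_t)^\top V(z_t)\big]dt-T,\tag{3}$$

where

$$T=\begin{cases}\displaystyle\int_0^1\mathbb E[g_t^\top M(z_t)u_t]\,dt,&k\ge3,\\[3mm] \displaystyle\frac12\iint_{0<s<t<1}\kappa''(t-s)\,\mathbb E[x_{st}^\top M(z_t)x_{st}]\,ds\,dt,&k=2.\end{cases}$$

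**Multiple target measurements.** If $m\ge2$, we set

$$\Gamma(f,\psi)=\frac12\iint_{0<s<t<1}\kappa''(t-s)\,\mathbb E\big[(y_{st}-f(z_t)x_{st})^\top\psi(z_t)x_{st}\big]\,ds\,dt.\tag{4}$$

**The estimator.** In each case, $\Gamma$ is a sum of integrals of moments of $w_{\mathbf s}$ of degree at most $2q+2$ (Lemma 3.2). Let $\widehat\Gamma$ be obtained by substituting the estimates of Lemma 3.3. We define $\widehat F\in\mathcal P_q$ as a measurable solution of

$$\widehat\Gamma(\widehat F,f-\widehat F)\le0\qquad\text{for all }f\in\mathcal P_q.\tag{5}$$

The criterion is affine in its first argument and linear in its second. A solution exists because a continuous variational inequality on a compact convex subset of a Euclidean space is solvable (Hartman and Stampacchia, 1966).

## 3. Theoretical Guarantees

### 3.1. Mathematical Setup

The error of a map $\widehat\Psi$ is

$$\mathcal E(\widehat\Psi)=\int\sup_{t\in[0,1]}|\widehat\Psi(x)_t-\Psi_F(x)_t|^2\,P(dx).$$

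The minimax risk is $\mathcal R_n(\mathcal F)=\inf_{\widehat\Psi}\sup\mathbb E\,\mathcal E(\widehat\Psi)$. The infimum is over all estimators, whether or not they solve a CDE. The supremum is over $F\in\mathcal F$ and all laws satisfying Assumptions 1–4.

Constants $c,C>0$ depend only on $p,d,k,L,L',\pi_0,v_0$ and $\beta$. We fix $L'$ large enough that, when $p=1$ or $m\ge2$,

$$\inf_{f\in\mathcal P_q}\|F-f\|_\infty\le\begin{cases}Cq^{-\beta},&F\in\mathcal F_\beta,\\ Ce^{-cq},&F\in\mathcal F_{\rm an}\end{cases}\tag{6}$$

(see Appendix A.1). Let $\iota=1$ if $(k,m)=(2,1)$, and $\iota=0$ otherwise.

### 3.2. Main Results

Three steps separate the data from the solution map: (i) the filtered residual must control the trajectories, (ii) the criterion must approximate this residual, and (iii) the moments must be estimated through unknown noise. Each step has its own lemma. In all three, Assumptions 1–4 hold and $k\ge2$.

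**Lemma 3.1.** *For every $f\in\mathcal P_q$,*

$$\mathcal E(\Psi_f)\le C\,\mathbb E\big([v^{F-f},v^{F-f}]\big)+CH^2.$$

**Lemma 3.2.** *For $q\ge2$, $f\in\mathcal P_q$ and $\psi\in2\mathcal P_q$,*

$$\big|\Gamma(f,\psi)-\mathbb EB(v^{F-f},v^\psi)\big|\le C(q^2H+\iota/\ell).$$

*Moreover, $\Gamma(f,\psi)$ is a sum of at most $C$ terms of the form $\int\mathbb E\,\Phi_{f,\psi}(w_{\mathbf s})\,\nu(d\mathbf s)$. Each $\Phi_{f,\psi}$ is a polynomial of degree at most $2q+2$, bounded by $C$ on $Q$. Each $\nu$ is a known signed measure on $\Delta_k$, independent of $(f,\psi)$, with total variation at most $CH^{-5}$.*

The bias is thus governed by $H$, which we choose, and not by the sampling mesh.

**Lemma 3.3.** *For $N\ge2$, one can compute from the data linear forms $\widehat\mu_{\mathbf s}$ on the polynomials of degree at most $N$ such that*

$$\sup_{\mathbf s\in\Delta_k}\mathbb E\sup_{\|\Phi\|_{\infty,Q}\le1}\big|\widehat\mu_{\mathbf s}(\Phi)-\mathbb E\Phi(w_{\mathbf s})\big|\le N^{CN}n^{-1/(k+2)}.$$

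*If the measurements are known to be noiseless, $N^{CN}$ can be replaced by $N^C$.*

**Theorem 3.4 (An oracle inequality without sampling floor).** *Under Assumptions 1–4, let $k,n,q\ge2$, $\gamma=1/(6k+12)$ and $H=n^{-\gamma}$. Then*

$$\mathbb E\,\mathcal E(\Psi_{\widehat F})\le C\Big(\inf_{f\in\mathcal P_q}\|F-f\|_\infty^2+q^{Cq}n^{-\gamma}+\frac\iota{\log n}\Big).$$

*For noiseless measurements, $q^{Cq}$ can be replaced by $q^C$.*

When $\iota=0$, this gives the rate $n^{-\gamma}$ for $F$ in a fixed $\mathcal P_q$, despite the noise. That includes polynomial gradient systems in any dimension with a single target measurement. Without noise, and still with $\iota=0$, it gives a polynomial rate over $\mathcal F_\beta$ whenever (6) applies.

**Theorem 3.5 (Which designs can learn the dynamics).** *Let $d\ge5$, $\beta\ge1$ and $1\le m\le k$.*

1. *If $k=1$, or if $m=1$ and $p\ge2$, then $\inf_n\mathcal R_n(\mathcal F_\beta)>0$.*
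2. *In all other cases, $\mathcal R_n(\mathcal F_\beta)\to0$. If moreover $(k,m)\ne(2,1)$, then, as $n\to\infty$,*

$$\mathcal R_n(\mathcal F_\beta)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{2\beta},\qquad-\log\mathcal R_n(\mathcal F_{\rm an})\asymp\frac{\log n}{\log\log n}.$$

*For $(k,m,p)=(2,1,1)$, the same lower bounds on the risks hold, and both risks are $O(1/\log n)$. All upper bounds hold for every $d$ and are attained by (5) with $q=\lfloor c\log n/\log\log n\rfloor$.*

Once the optimal rate is reached, no fixed number of further visits improves its order. The fields in the lower bounds depend on $y$ only, so the theorem also holds for the autonomous CDE.

The estimator also recovers the vector field wherever perfect data would.

**Corollary 3.6.** *In case 2, fix a model with $F\in\mathcal F_\beta$. Let $K_0\subset K$ be a set on which $F$ agrees with every Lipschitz field $f$ such that $\Psi_f=\Psi_F$ holds $P$-almost surely. Then $\sup_{K_0}|\widehat F-F|\to0$ in probability.*

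Finally, no correction of signature regression can achieve this while remaining valid for all linear models on the signature. Let $S_N$ denote the signature truncated at order $N$.

**Proposition 3.7.** *Let $d\ge3$. For every $k$, there are $N$, $\theta$ and a law $P$ satisfying Assumption 1 with the following property. The two models $y_t=\pm S_N(x_{[0,t]})^\top\theta$ have $|y_1|=1/2$, yet they give the same law to $(x_{s_1},\dots,x_{s_k},y_{[0,1]})$ for every $\mathbf s\in\Delta_k$.*

Since $S_N$ solves a linear CDE, this also rules out extending Theorem 3.5 to systems with an unrestricted hidden state.

## 4. Conclusion

Two noisy visits per individual determine the solution map of a CDE, provided that the target is scalar or is measured at both visits. One visit is not enough. For a vector target measured once, no fixed number of visits is enough.

Several questions remain open. We have not found the exact rate for $(k,m,p)=(2,1,1)$, and we have not optimized the exponent $\gamma$ or the condition $d\ge5$. The estimator is meant to establish what is possible and has not been tested numerically. It relies on the rare individuals whose visits are close together, and on visit times that are independent of the paths. Relaxing this independence would matter for clinical data.

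## References

- Bagby, T., Bos, L., and Levenberg, N. Multivariate simultaneous approximation. *Constr. Approx.*, 2002.
- Bayer, C. and Kellermann, J. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.
- Bleistein, L., Fermanian, A., Jannot, A.-S., and Guilloux, A. Learning the dynamics of sparsely observed interacting systems. *ICML*, 2023.
- Bleistein, L. and Guilloux, A. On the generalization and approximation capacities of neural controlled differential equations. *ICLR*, 2024.
- Fermanian, A. Functional linear regression with truncated signatures. *J. Multivariate Anal.*, 2022.
- Gusev, R., Romanenkova, E., and Zaytsev, A. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887, 2026.
- Hartman, P. and Stampacchia, G. On some non-linear elliptic differential-functional equations. *Acta Math.*, 1966.
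- Horvath, B., Su, W., Su, W., Wang, B., and Zhang, R. How fast do signatures learn? arXiv:2607.17865, 2026.
- Kidger, P., Morrill, J., Foster, J., and Lyons, T. Neural controlled differential equations for irregular time series. *NeurIPS*, 2020.
- Kotlarski, I. On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 1967.
- Lavenant, H., Zhang, S., Kim, Y.-H., and Schiebinger, G. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*, 2024.
- Li, T. and Vuong, Q. Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.*, 1998.
- Meister, A. Deconvolving compactly supported densities. *Math. Methods Statist.*, 2007.
- Neklyudov, K., Brekelmans, R., Severo, D., and Makhzani, A. Action matching: learning stochastic dynamics from samples. *ICML*, 2023.
- Nguyen, N. D. and Malysheva, V. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
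- Weinreb, C., Wolock, S., Tusi, B. K., Socolovsky, M., and Klein, A. M. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 2018.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.
- Yan, S. and Yao, F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.
- Yao, F., Müller, H.-G., and Wang, J.-L. Functional linear regression analysis for longitudinal data. *Ann. Statist.*, 2005.
- Young, P. Parameter estimation for continuous-time models: a survey. *Automatica*, 1981.
- Zhou, Y. and Müller, H.-G. Dynamic modeling of sparse longitudinal data and functional snippets with stochastic differential equations. arXiv:2306.10221, 2023.

# Supplementary Material

## A. Mathematical details

### A.1. Polynomials

We use the simultaneous Jackson theorem (Bagby et al., 2002). Let $F$ be a compactly supported $C^r$ function whose derivatives of order $r$ have modulus of continuity $\varpi$. Then there are polynomials $f_q$ of degree at most $q$ such that

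$$|\partial^\alpha(F-f_q)|\le Cq^{|\alpha|-r}\varpi(1/q),\qquad|\alpha|\le\min(r,q),$$

on a given compact set containing the support.

For $\beta>1$, apply this to a compactly supported extension of $F$, with $r=\lceil\beta\rceil-1$. For $\beta=1$, first mollify the extension at scale $1/q$, and take $r=1$. This gives the first line of (6), with Lipschitz constants bounded in $q$. The second line follows by truncating the tensor Chebyshev series, whose coefficients decay geometrically.

We also use three classical facts about a polynomial of degree at most $N$ that is bounded by $1$ on a fixed centered box. Its Lipschitz constant there is at most $CN^2$ (Markov's inequality). Its tensor Chebyshev coefficients are at most $C$. The absolute values of its monomial coefficients sum to at most $C^N$.

### A.2. Properties of the filter

On $[0,\infty)$ we have $\kappa\ge0$, $\kappa'\le0$ and $\kappa''\ge0$. Averaging the corresponding formulas for $\kappa_h$ gives

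$$\int\kappa=1,\quad\int\tau\kappa\le H,\quad\int\tau^3\kappa''\le6H,\quad\int|\kappa'|=\kappa(0)\le H^{-2},\quad\int\kappa''=|\kappa'(0)|\le H^{-4}.\tag{7}$$

**Lemma A.1.** *For $a,b$ as in Definition 2.1:*

1. *$[a,b]=\frac12(\langle a,b\rangle+\langle b,a\rangle)$, and $B(a,a)=[a,a]\ge0$;*
2. *$|B(a,b)|\le[a,a]^{1/2}\|b\|_2$;*
3. *$|\langle a,b\rangle-[a,b]|\le\frac\pi{2\ell}\|a\|_2\|b\|_2$;*
4. *$\sup_{t\le1}|\int_0^ta|^2\le2[a,a]+2H^2\|a\|_\infty^2$.*

*Proof.* By Plancherel's theorem, $\langle\cdot,\cdot\rangle$ has Fourier multiplier $\widehat\kappa$, the average over $h$ of $\widehat\kappa_h(\omega)=(1+ih\omega)^{-1}$. The map $a\mapsto\int_{\cdot-\tau}^{\cdot}a$ has a multiplier of squared modulus $2(1-\cos\omega\tau)/\omega^2$. Moreover,

$$\int_0^\infty\kappa_h''(\tau)\frac{1-\cos\omega\tau}{\omega^2}\,d\tau=\frac1{1+h^2\omega^2}=\operatorname{Re}\widehat\kappa_h(\omega)=|\widehat\kappa_h(\omega)|^2.\tag{8}$$

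Hence $[\cdot,\cdot]$ has multiplier $\operatorname{Re}\widehat\kappa\ge0$, which proves item 1.

By Jensen's inequality and (8), $(\operatorname{Re}\widehat\kappa)^2\le|\widehat\kappa|^2\le\operatorname{Re}\widehat\kappa$. Item 2 follows by Cauchy–Schwarz. Item 3 follows from

$$|\operatorname{Im}\widehat\kappa(\omega)|=\frac1\ell\int_{H^2}^H\frac{|\omega|\,dh}{1+h^2\omega^2}\le\frac\pi{2\ell}.$$

For item 4, the function $\zeta=\kappa_h*a$ solves $h\dot\zeta+\zeta=a$ with $\zeta_0=0$, and $|\zeta|\le\|a\|_\infty$. Thus, for $t\le1$,

$$\Big|\int_0^ta\Big|^2=\Big|h\zeta_t+\int_0^t\zeta\Big|^2\le2h^2\|a\|_\infty^2+2\|\kappa_h*a\|_2^2.$$

By (8), the average of $\|\kappa_h*a\|_2^2$ over $h$ is $[a,a]$. ∎

### A.3. A two-point bound

**Lemma A.2.** *Consider two models $(F_\pm,P_\pm)$ under which the laws of one individual's data are within total variation distance $1/(2n)$. Suppose that a measure $P_0$ of mass $\rho_0$ satisfies $P_0\le P_+$ and $P_0\le P_-$, and that $|\Psi_{F_+}(x)_1-\Psi_{F_-}(x)_1|\ge a$ for $P_0$-almost every $x$. Then every estimator has risk at least $\rho_0a^2/8$ in one of the two models.*

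*Proof.* The two laws of the whole sample have a common part of mass at least $1/2$. For any prediction at $P_0$-almost any $x$, the two squared errors sum to at least $a^2/2$. The two risks therefore sum to at least $\rho_0a^2/4$. ∎

## B. Proofs

### B.1. Proof of Lemma 3.1

Let $\bar y=\Psi_f(x)$. Then

$$\bar y_t-y_t=\int_0^t\big(f(\bar y_s,x_s)-f(y_s,x_s)\big)dx_s-\int_0^tv_s^{F-f}\,ds.$$

Grönwall's lemma gives $\sup_t|\bar y_t-y_t|\le C\sup_t|\int_0^tv^{F-f}|$. Since $\|v^{F-f}\|_\infty\le C$, Lemma A.1(4) concludes. ∎

### B.2. Proof of Lemma 3.2

All the approximations below hold path by path. Recall that $z$ is $C$-Lipschitz.

*Multiple target measurements.* For $0<s<t<1$ and $\tau=t-s$,

$$\int_s^tv^{F-f}=y_{st}-f(z_t)x_{st}+O(\tau^2),\qquad\int_s^tv^\psi=\psi(z_t)x_{st}+O(\tau^2).$$

Both quantities are $O(\tau)$, so dropping the remainders changes their product by $O(\tau^3)$.

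Now fix any $\tau>0$. The set of $t$ for which $[t-\tau,t]$ meets $[0,1]$ without being contained in it has measure at most $2\tau$. On this set the product of the two integrals is $O(\tau^2)$. Hence (4) differs from $\mathbb E\big([v^{F-f},v^\psi]\big)$ by at most $C\int\tau^3\kappa''\le CH$.

*Single target measurement.* The polynomial $V$ is bounded by $C$ and is $C$-Lipschitz. The polynomial $M$ is bounded by $C$, and is $Cq^2$-Lipschitz by Markov's inequality. We have $g_0=0$ and $\dot g_t=\kappa(0)\dot x_t+\tilde g_t$. By (7), $|g_t|\le C$ and $|\dot g_t|\le CH^{-2}$.

Since $\int\tau\kappa\le H$, we have $(\kappa*v^\psi)_t=\psi(z_t)g_t+O(H)$ on $[0,1]$. Using (2) and integrating by parts,

$$\langle v^{F-f},v^\psi\rangle=g_1^\top V(z_1)-\int_0^1(\kappa(0)\dot x_t+\tilde g_t)^\top V(z_t)\,dt-\int_0^1g_t^\top M(z_t)\dot x_t\,dt+O(H).\tag{9}$$

The function $\dot x-u$ has the primitive $x_t-\delta^{-1}\int_{t-\delta}^tx_{s_+}ds$, which is bounded by $C\delta$. Hence, for any Lipschitz $\phi$,

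$$\Big|\int_0^1\phi_t^\top(\dot x_t-u_t)\,dt\Big|\le C\delta\,(\|\phi\|_\infty+\operatorname{Lip}\phi).$$

Taking $\phi_t=\kappa(0)V(z_t)$, we may replace $\dot x$ by $u$ in the first integral of (9) at cost $CH$. If $k\ge3$, taking $\phi_t=M(z_t)^\top g_t$, we do the same in the last integral at cost $Cq^2H$. This gives (3).

If $k=2$, note that the last integral of (9) equals $\langle M(z)\dot x,\dot x\rangle$. By Lemma A.1(3), it is $[M(z)\dot x,\dot x]+O(1/\ell)$. We have $\int_s^tM(z)\dot x=M(z_t)x_{st}+O(q^2\tau^2)$. The argument used for multiple measurements then gives $\mathbb E\big([M(z)\dot x,\dot x]\big)=T+O(q^2H)$.

*Representation by moments.* Integration by parts gives

$$g_t=\kappa(0)x_t-\kappa(t)x_0+\int_0^t\kappa'(t-s)x_s\,ds,$$

and likewise for $\tilde g_t$. Thus $g_t$, $\tilde g_t$ and $u_t$ are integrals of $(x_s)_{s\le t}$ against known measures of total variation at most $2H^{-2}$, $2H^{-4}$ and $2H^{-3}$.

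After expanding them, every expectation in (3) involves $z_t$ and at most one earlier value of $x$. The only exception is $T$ for $k\ge3$, which involves at most two. The expectation in (4) involves only $z_s$ and $z_t$.

Assign the time $t$ to visit $k$. Assign the earlier times, in increasing order, to the visits just before it, splitting the integral according to that order. Set the unused visit times to $0$. This gives the required representation, and the bounds on the measures follow from (7). ∎

### B.3. Proof of Lemma 3.3

*Pooling.* Let $b=n^{-1/(k+2)}$. Let $I_{\mathbf s}$ be the set of individuals with $\max_j|t_j-s_j|\le b$. This window contains $\mathbf s+b(\Delta_k-\mathbf s)\subset\Delta_k$, so it has probability at least $\pi_0b^k/k!$. Since $\#I_{\mathbf s}$ is binomial,

$$\mathbb E(1+\#I_{\mathbf s})^{-1}\le C/(nb^k)=Cb^2.$$

Write $W=w_{\mathbf t}+e\in\mathbb R^D$, with $D=kd+mp$, for the measurement vector of an individual. Let $\widehat E_{\mathbf s}$ denote the average over $I_{\mathbf s}$, taken to be zero if this set is empty. For a polynomial $\varphi$, let $\|\varphi\|_*$ be the $L^2$ norm of the random variable $\sup_{w\in Q}(|\varphi|+|\nabla\varphi|)(w+e)$.

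Condition on all visit times. If $I_{\mathbf s}$ is nonempty, the bias of $\widehat E_{\mathbf s}\varphi(W)$ is at most $Cb\|\varphi\|_*$, because $|w_{\mathbf t}-w_{\mathbf s}|\le Cb$. Its standard deviation is at most $\|\varphi\|_*/\sqrt{\#I_{\mathbf s}}$. If $I_{\mathbf s}$ is empty, the error is at most $\|\varphi\|_*$. Therefore

$$\mathbb E\big|\widehat E_{\mathbf s}\varphi(W)-\mathbb E\varphi(w_{\mathbf s}+e)\big|\le Cb\|\varphi\|_*.\tag{10}$$

Without noise, take $\widehat\mu_{\mathbf s}=\widehat E_{\mathbf s}$ and sum (10) over the tensor Chebyshev basis. By Appendix A.1, the error is at most $N^Cb$.

*Removing the noise.* We work with power series in $\lambda\in\mathbb R^D$ modulo terms of degree greater than $N$. They form a Banach algebra for the norm $\|\sum a_\alpha\lambda^\alpha\|=\sum|a_\alpha|\rho^{|\alpha|}$. Using Assumption 4, fix a constant $\rho\in(0,1]$ such that $\mathbb E\exp(\rho\sup_{w\in Q}\|w+e\|_1)\le3/2$.

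Let $G_{\mathbf s}$, $A_{\mathbf s}$, $G_\xi$ and $G_\varepsilon$ be the moment generating series of $w_{\mathbf s}$, $w_{\mathbf s}+e$, $\xi_1$ and $\varepsilon_k$. Split $\lambda$ into blocks $\lambda_j$ for the features and $\lambda_j'$ for the targets. By independence,

$$G_{\mathbf s}(\lambda)=A_{\mathbf s}(\lambda)\prod_{j\le k}\exp\big(-\log G_\xi(\lambda_j)\big)\prod_{j>k-m}G_\varepsilon(\lambda'_j)^{-1}.\tag{11}$$

Write $\mathbb E_{\mathbf 0}$ for expectation when all visit times equal $0$. In that case $Y_k=\varepsilon_k$, $X_1=x_0+\xi_1$ and $X_2=x_0+\xi_2$. Since $\xi_2$ is centered,

$$G_\varepsilon(\lambda_k')=\mathbb E_{\mathbf 0}e^{\lambda_k'\cdot Y_k},\qquad\lambda_1\cdot\nabla\log G_\xi(\lambda_1)=\frac{\mathbb E_{\mathbf 0}[\lambda_1\cdot(X_1-X_2)e^{\lambda_1\cdot X_1}]}{\mathbb E_{\mathbf 0}e^{\lambda_1\cdot X_1}}.\tag{12}$$

The series $\log G_\xi$ is obtained from this ratio by dividing its part of degree $l\ge1$ by $l$. This operation is a contraction.

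Thus $G_{\mathbf s}$ is a function of four series: $A_{\mathbf s}$ and the three expectations in (12). All four have norm at most $C$. The two that are inverted lie within $1/2$ of $1$, by the choice of $\rho$. The function is composed of products, these inverses, a contraction and an exponential. It is therefore $C$-Lipschitz on the $1/4$-neighbourhood of the true series, with $C$ independent of $N$.

Estimate the four series using $\widehat E_{\mathbf s}$ and $\widehat E_{\mathbf 0}$. By Assumption 4, a monomial $\varphi$ of degree $l$ has $\|\varphi\|_*\le C^{l+1}(l+1)^{l/2}$. Since $\sum_{|\alpha|=l}1/\alpha!=D^l/l!$, inequality (10) bounds the expected error of each series by

$$Cb\sum_{l\ge0}C^l\,\frac{(l+2)^{(l+1)/2}}{l!}\le Cb.$$

Let $\widehat G_{\mathbf s}$ be the plug-in estimate from (11) and (12), set to zero if $I_{\mathbf 0}$ is empty. The probability that one of the four errors exceeds $1/4$ is at most $Cb$. Hence $\mathbb E\min(1,\|\widehat G_{\mathbf s}-G_{\mathbf s}\|)\le Cb$.

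*From series to moments.* Define $\widehat\mu_{\mathbf s}(w^\alpha)$ as $\alpha!$ times the coefficient of $\lambda^\alpha$ in $\widehat G_{\mathbf s}$. By Appendix A.1, its error in the norm dual to $\|\cdot\|_{\infty,Q}$ is at most $N!\,C^N\|\widehat G_{\mathbf s}-G_{\mathbf s}\|$.

Finally, replace $\widehat\mu_{\mathbf s}$ by zero if its dual norm exceeds $2$. The true form has dual norm $1$, so an error $\epsilon$ becomes at most $3\min(1,\epsilon)$. The expected error is then at most $N!\,C^Nb\le N^{CN}b$. ∎

### B.4. Proof of Theorem 3.4 and of the upper bounds

Write $\mathbb E_x$ for expectation over a new feature path only. Let

$$\Lambda=\sup_{f\in\mathcal P_q,\ \psi\in2\mathcal P_q}\big|\widehat\Gamma(f,\psi)-\mathbb E_xB(v^{F-f},v^\psi)\big|.$$

Apply Lemmas 3.2 and 3.3 with $N=2q+2$. Since $H^{-5}n^{-1/(k+2)}=H=n^{-\gamma}$,

$$\mathbb E\Lambda\le C\big(q^{Cq}n^{-\gamma}+\iota/\log n\big),$$

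with $q^C$ in place of $q^{Cq}$ in the noiseless case.

We now argue as in Céa's lemma. Fix $f\in\mathcal P_q$ and let $a=v^{F-\widehat F}$. Since $v^{f-\widehat F}=a-v^{F-f}$, inequality (5) gives $\mathbb E_xB(a,a-v^{F-f})\le\Lambda$. By items 1 and 2 of Lemma A.1,

$$\mathbb E_x[a,a]\le\Lambda+\mathbb E_x\big([a,a]^{1/2}\|v^{F-f}\|_2\big)\le\Lambda+\tfrac12\mathbb E_x[a,a]+C\|F-f\|_\infty^2.$$

Lemma 3.1 now gives Theorem 3.4.

For $q=\lfloor c\log n/\log\log n\rfloor$ with $c$ small, $q^{Cq}\le n^{\gamma/2}$ for large $n$. Together with (6), this proves all the upper bounds of Theorem 3.5. ∎

### B.5. Proof of the lower bounds in Theorem 3.5

We take uniform visit times and isotropic Gaussian noises, with a fixed variance $\sigma^2$ small enough for Assumption 4. Coordinates of $x$ other than time, and coordinates of $y$, are zero unless specified. Every path starts at the origin and has $1$-Lipschitz coordinates, so Assumption 1 holds.

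**One visit.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,L/3]$ and to $1$ on $[2L/3,\infty)$. Consider

$$F_+:\ dy=L\,dt+\eta\chi(y)\,dx^{(2)},\qquad F_-:\ dy=L\,dt+\eta\chi(y)\,dx^{(3)},$$

with $\eta>0$ small enough that $F_\pm\in\mathcal F_\beta$.

Take three independent objects: a fair bit $A\in\{0,1\}$, a uniform variable $Z$ on $[-1,1]$, and a motion $R_s$. The motion starts uniformly in $[-1,1]$, in an independent fair direction. It has unit speed and reflects at $\pm1$, so $R_s$ is uniform for every $s$. Under $P_+$, let

$$(x^{(2)}_t,x^{(3)}_t)=\begin{cases}\min(t,\tfrac13)\,(Z,R_0),&t\le\tfrac23,\\ \tfrac13(As+Z,\ As+R_s),&t=\tfrac23+s,\ s\ge0.\end{cases}$$

Under $P_-$, swap these two coordinates.

In both models, $y_t=Lt+\eta A(t-\frac23)_+/3$. For each $s$, the variables $Z$ and $R_s$ are i.i.d. and independent of $A$. Hence $(x_t,y_t)$ has the same law in both models, for every $t$.

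Now consider two events, each intersected with $\{|Z|,|R_0|\le\frac12\}$:

- under $P_+$, $A=0$ and $R$ starts upwards;
- under $P_-$, $A=1$ and $R$ starts downwards.

Each has probability $1/16$, and no reflection occurs on it. In the last phase, the paths are $\frac13(Z,R_0+s)$ and $\frac13(R_0,Z+s)$ respectively, so the two events induce the same measure $P_0$ on paths. On these paths, the two solution maps differ by $\eta/9$ at time $1$. Lemma A.2 gives $\inf_n\mathcal R_n(\mathcal F_\beta)>0$ for $k=1$.

**One measurement of a vector target.** Let $m=1$ and $p\ge2$, and identify the first two coordinates of $y$ with a complex number. Let $\chi$ now be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Consider

$$F_\pm:\quad dy=L\,dx^{(2)}+\eta\,\chi(|y|/\rho)\,y\,\big(dx^{(3)}+i\,dx^{(4)}\pm i\,dx^{(5)}\big).$$

We use the same law $P$ in both models. It will bring $y$ to a uniform point on a circle, whose angle is independent of any $k$ values of $x$.

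A *move* is a straight segment in $(x^{(2)},x^{(3)},x^{(4)})$. For $\zeta\in\mathbb C$, let $\mathsf D(\zeta)$ be the closed loop made of four moves:

1. take $x^{(3)}+ix^{(4)}$ from $0$ to $\zeta/\eta$;
2. increase $x^{(2)}$ by $3\rho/L$;
3. return $x^{(3)}+ix^{(4)}$ to $0$;
4. decrease $x^{(2)}$ by $3\rho/L$.

Suppose that $|y|\le\rho$ during the first move. Then this move multiplies $y$ by $e^\zeta$. The third move takes place where $|y|\ge2\rho$, so it has no effect. The loop therefore maps $y$ to $e^\zeta y$.

Let $\theta_1,\dots,\theta_{k+1}$ be independent uniform angles, and let $\zeta_j=\log(1+re^{i\theta_j})$ with $0<r\le\frac12$. Let $\mathsf T_0(a)$ be the move that adds $a/L$ to $x^{(2)}$. Define $\mathsf T_j(a)$ as the concatenation

$$\mathsf T_{j-1}(-a),\quad\mathsf D(-\zeta_j),\quad\mathsf T_{j-1}(a),\quad\mathsf D(\zeta_j).$$

If $\mathsf T_{j-1}(\pm a)$ translates $y$ by $\pm b$, then $\mathsf T_j(a)$ maps $y$ to $e^{\zeta_j}(e^{-\zeta_j}(y-b)+b)=y+re^{i\theta_j}b$. By induction, $\mathsf T_{k+1}(a)$ translates $y$ by $ar^{k+1}e^{i\Theta}$, where $\Theta=\sum_j\theta_j$.

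Run $\mathsf T_{k+1}(a)$ on $[0,\frac12]$, giving the same duration to each move. The number $J$ of moves depends only on $k$. On $[\frac12,1]$, let $x^{(5)}_t=t-\frac12$ and keep $x^{(2)},x^{(3)},x^{(4)}$ fixed.

We choose the constants in the following order.

- Take $\rho$ small enough that moves 2 and 4 have speed at most $1$.
- Take $\eta\le1$ small enough that $F_\pm\in\mathcal F_\beta$.
- Take $r$ small enough that moves 1 and 3 have speed at most $1$.
- Take $a=\rho/(J2^J)$, so that the moves $\mathsf T_0(\pm a)$ also have speed at most $1$.

Each $\mathsf T_0$ adds at most $a$ to $|y|$, and the first move of each $\mathsf D$ at most doubles it. The requirement $|y|\le\rho$ therefore always holds during these first moves.

The two models agree up to time $\frac12$. Afterwards,

$$y_t=ar^{k+1}\exp\big(i\Theta\pm i\eta(t-\tfrac12)\big).$$

At any time $t$, the value $x_t$ depends on at most one $\theta_j$, whose index is determined by $t$. Given the $k$ visit times, some $\theta_j$ thus influences no feature measurement. Hence $\Theta$ is uniform modulo $2\pi$ and independent of these measurements.

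It follows that the data have the same law in both models, whether the target is measured before or after time $\frac12$. On every path, the two values of $y_1$ differ by $2ar^{k+1}\sin(\eta/2)>0$. Lemma A.2 completes the proof of case 1.

**The rate.** It suffices to treat $m=k$, which provides the most data. Consider

$$F_\pm:\quad dy=\eta\,dx^{(2)}+\eta y\,dx^{(3)}\pm\epsilon\sin(\omega y)\,dx^{(4)}.$$

Fix $\eta\le1$ small enough that the entries $\eta$ and $\eta y$ satisfy the bounds of the class. For $\omega\ge1$, let $\epsilon=c\omega^{-\beta}$ for $\mathcal F_\beta$, and $\epsilon=ce^{-\omega}$ for $\mathcal F_{\rm an}$. With $c$ small, both fields belong to the class and $\epsilon\omega\le1$.

Let $\tau=1/(8k+8)$ and $N=\lceil3\log n/\log\log n\rceil$. Take independent uniform variables $U_{jl}$ on $[0,1]$, and set

$$A_j=\frac\tau N\sum_{l=1}^NU_{jl},\qquad1\le j\le k+1.$$

Cut $[0,\frac12]$ into $k+1$ equal blocks. In block $j$, let $(x^{(2)},x^{(3)})$ follow the rectangle

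$$(0,0)\to(A_j,0)\to(A_j,\tau)\to(0,\tau)\to(0,0),$$

spending time $\tau$ on each side. This maps $y$ to

$$e^{-\eta\tau}\big(e^{\eta\tau}(y+\eta A_j)-\eta A_j\big)=y+a_0A_j,\qquad a_0=\eta(1-e^{-\eta\tau}).$$

On $[\frac12,1]$, let $x_t^{(4)}=t-\frac12$. Choose $\omega=2\pi N/(a_0\tau)$, so that

$$\Theta:=\omega y_{1/2}=2\pi\sum_{j,l}U_{jl}.$$

Let $\phi_t(\theta)$ solve $\dot\phi=\epsilon\sin(\theta+\omega\phi)$ with $\phi_{1/2}=0$. It is $2\pi$-periodic in $\theta$. For $t\ge\frac12$, the two targets are

$$y^+_t=y_{1/2}+\phi_t(\Theta),\qquad y^-_t=y_{1/2}+\phi_t(\Theta+\pi).\tag{13}$$

We have $|\omega\phi_t|\le\frac12<\frac\pi6$. Hence $y_1^+-y_1^-\ge\epsilon/2$ whenever $\Theta\in[\frac\pi3,\frac{2\pi}3]$ modulo $2\pi$. This event has probability $1/6$.

It remains to compare the laws of the data. Condition on the visit times, and pick a block $j$ with no visit in its interior. Condition also on all $U_{il}$ with $i\ne j$. The features at the visits are then fixed. The value $y_{1/2}$ and the targets at visits before time $\frac12$ are affine in $A_j$, and are the same in both models.

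By (13), any monomial of degree less than $N$ in $(y^+_{t_1},\dots,y^+_{t_k})$ is a sum of terms

$$\Pi(U_{j1},\dots,U_{jN})\,\varphi(\Theta),$$

where $\Pi$ is a monomial of degree less than $N$ and $\varphi$ is $2\pi$-periodic. The same monomial in $y^-$ has $\varphi(\Theta+\pi)$ in place of $\varphi(\Theta)$. Some $U_{jl}$ is absent from $\Pi$, and integrating over it averages $\varphi$ over a full period. All conditional moments of degree less than $N$ therefore agree in the two models.

Let $\varrho_\pm$ be the conditional densities of the $k$ noisy measurements of this target coordinate, and let $\varrho_0$ be the density of $\mathcal N(0,\sigma^2I_k)$. Expanding $\varrho_\pm/\varrho_0$ in Hermite polynomials and using $|y_t|\le dL$,

$$\Big(\int|\varrho_+-\varrho_-|\Big)^2\le\int\frac{(\varrho_+-\varrho_-)^2}{\varrho_0}=\sum_{|\alpha|\ge N}\frac{\big(\mathbb E(y_{\mathbf t}^+)^\alpha-\mathbb E(y_{\mathbf t}^-)^\alpha\big)^2}{\alpha!\,\sigma^{2|\alpha|}}\le4\sum_{l\ge N}\frac{(kd^2L^2/\sigma^2)^l}{l!}.$$

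The right-hand side is at most $C^N/N!=n^{-3+o(1)}$, uniformly in the conditioning. For large $n$, the two laws of one individual's data are thus within total variation distance $1/(2n)$.

Lemma A.2 gives $\mathcal R_n\ge\epsilon^2/192$. Since $\omega\asymp\log n/\log\log n$, this is the claimed lower bound for both classes. ∎

### B.6. Proof of Corollary 3.6

The fields with supremum norm and Lipschitz constant at most $L'$ form a compact set for the uniform norm. By Grönwall's lemma, $f\mapsto\mathcal E(\Psi_f)$ is continuous on this set. For $\epsilon>0$, it does not vanish on the compact subset where $\sup_{K_0}|f-F|\ge\epsilon$, so it is bounded below there by a positive constant. Since $\mathbb E\,\mathcal E(\Psi_{\widehat F})\to0$, the probability that $\widehat F$ lies in this subset tends to zero. ∎

### B.7. Proof of Proposition 3.7

Let $b_1,\dots,b_{k+1}$ be nonzero $1$-Lipschitz tent functions with disjoint supports in $[0,\frac12]$. Let $\sigma_1,\dots,\sigma_{k+1}$ be independent fair signs. Set

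$$x^{(2)}=\sum_j\sigma_jb_j,\qquad x_t^{(3)}=(t-\tfrac12)_+.$$

By the Weierstrass theorem, the linear forms $\varphi\mapsto\int\varphi\,db_j$ are linearly independent on polynomials. There are therefore polynomials $\varphi_i$ with $\int\varphi_i\,db_j=\mathbf 1_{i=j}$. Define

$$y_t=x_t^{(3)}\prod_{j=1}^{k+1}\int_0^t\varphi_j(s)\,dx_s^{(2)}.$$

Since $x^{(1)}_t=t$, each factor is a linear combination of signature coefficients. By the shuffle identity, so is their product. Thus $y_t=S_N(x_{[0,t]})^\top\theta$ for some $N$ and some $\theta$ that do not depend on $t$.

On these paths, $y_t=(t-\frac12)_+\prod_j\sigma_j$. Any $k$ times miss the support of some $b_j$. Flipping $\sigma_j$ preserves $P$ and the observed features, and changes $y$ into $-y$. ∎
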